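# Learning Nash Equilibria in Unstructured Markov Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov games describe agents who interact through a shared state. Polynomial guarantees for learning their equilibria with function approximation rely on structure, such as low rank, bounded eluder dimension or mean-field symmetry. We determine the sample complexity when there is no such structure. Consider $N$ players with $A$ actions each, $S$ states, horizon $H$, and an arbitrary finite class $\mathcal M$ that contains the true game. For $1/N\le\varepsilon<1/4$, the worst-case number of episodes needed to reach average exploitability $\varepsilon$ is

$$\exp\Theta\Big(\min\Big\{H\log A,\ \log S,\ \sqrt{\tfrac{H\log A\,\log S}{\varepsilon N}}\Big\}\Big),$$

up to factors polynomial in $A$, $H$, $\log S$, $\log|\mathcal M|$ and $1/\varepsilon$. In particular, once $N\ge 2H\log S/\varepsilon$, every class can be learned with $O(AH^3\log|\mathcal M|/\varepsilon^2)$ episodes. This holds even though testing whether a given profile is an equilibrium can still take exponentially many episodes. The algorithm pays each player a bonus for influencing the state. This selects an equilibrium whose profitable deviations can be found by shallow exploration.

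## 1 Introduction

Markov games (Shapley, 1953) are the standard model of multi-agent reinforcement learning. In markets, traffic or shared resources, the state space is too large to enumerate, so the learner works with a class $\mathcal M$ of candidate models. For a single agent, knowing that $\mathcal M$ contains the truth is not enough. A combination lock forces $\min\{A^H,S\}^{\Omega(1)}$ episodes even when $\log|\mathcal M|$ is small (Krishnamurthy et al., 2016). The multi-agent theory has therefore inherited the structural conditions of the single-agent theory.

Foster et al. (2023) ask which conditions make equilibria learnable, and how the answer changes from few agents to many. Huang et al. (2024) give a positive answer for mean-field games and leave general Markov games open. We settle the case in which **no structural condition** is imposed, with quality measured by the players' average gain from deviating.

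**Related Work:** Nash equilibria can be learned with sample complexity polynomial in the number of states and joint actions (Liu et al., 2021), or in a multi-agent decoupling coefficient (Xiong et al., 2024). Wang et al. (2023) and Cui et al. (2023) learn correlated notions of equilibrium under linear or eluder-type conditions. In an unstructured class these complexity measures can be exponentially large, whatever the value of $N$. Foster et al. (2023) give general bounds through a decision-estimation coefficient, which must be evaluated separately for each class.

Results that benefit from large $N$ use mean-field structure. Huang et al. (2024) treat the infinite-population limit, and transferring its equilibria to $N$ players can require $N=2^{\Omega(H)}$ (Yardim et al., 2024). Finite-population guarantees assume monotonicity with exact or approximate symmetry (Hu and Zhang, 2024; Yardim and He, 2024), or data that cover unilateral deviations (Makkar et al., 2026).

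We use several existing ideas. That few players can be pivotal for a small public outcome is classical (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). Sugaya and Wolitzky express it through channel capacity in repeated games. Rewards for influence have been used as heuristics (Klyubin et al., 2005; Jaques et al., 2019). Alternating online estimation with a decision rule follows Foster et al. (2021).

**Challenges:** First, pivotality bounds control the strategies that are played, whereas exploitability concerns those that are **not played**. At some profiles, every player has a profitable deviation that is exponentially hard to find. Second, influence **accumulates over time**. Charging for it at every step gives the exponent $H\log S/(\varepsilon N)$, which is not sharp.

**Contributions:**

1. **Polynomial Learning without Structure:** With $2H\log S/\varepsilon$ players, realizability alone suffices, and the learned policies are Markov and independent. To our knowledge, this is the first such guarantee for general Markov games.
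2. **The Sharp Exponent:** We prove upper and lower bounds whose exponents agree up to an absolute constant for every $N\ge1/\varepsilon$.
3. **Finding versus Testing:** We show that finding an equilibrium can be exponentially easier than testing a given profile.

Sec. 2 sets up the problem and Sec. 3 states the results. Sec. 4 describes the algorithm and Sec. 5 concludes. All proofs are in Appendix A.

## 2 Problem Setting

### 2.1 Markov Game Dynamics and Nash Equilibria

**Notation.** We write $[n]=\{1,\dots,n\}$. Total variation, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $I$. Logarithms are natural.

**Main components.** There are $N$ players, a state space $\mathcal S$ of size $S\ge2$, and an action set $\mathcal A$ of size $A\ge 2$ for each player. An episode has $H$ steps and starts from a fixed state. Rewards lie in a finite set $\mathcal R\subset[0,1/H]$, so total rewards lie in $[0,1]$. A **model** $M$ is a family of kernels $P^M_h(r,s'\mid s,a)$, $h\in[H]$. Each gives the law of the reward vector $r\in\mathcal R^N$ and the next state, given the state and the joint action $a\in\mathcal A^N$. The kernels are arbitrary.

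**Policies and values.** A **policy** may depend on all past states, joint actions and rewards. In a **profile** $\pi=(\pi_1,\dots,\pi_N)$, the players randomize independently. The expected total reward of player $i$ is $V_i^M(\pi)$.

**Definition 2.1.** The **gap** of player $i$ and the **exploitability** of $\pi$ are

$$\mathrm{Gap}^M_i(\pi)=\max_{\pi'}V_i^M(\pi',\pi_{-i})-V_i^M(\pi),\qquad \mathcal E^M(\pi)=\frac1N\sum_{i=1}^N\mathrm{Gap}^M_i(\pi).$$

The maximum is over all policies, so $\mathcal E^M(\pi)=0$ exactly when $\pi$ is a Nash equilibrium. This is the usual criterion for large populations, also called NashConv (Hu and Zhang, 2024; Cont and Hu, 2025).

### 2.2 Learning in Unknown Games

In each of $K$ episodes, a learner chooses a profile, runs it in the unknown model $M^\star$, and observes the trajectory. It then returns a profile $\hat\pi$. We drop the superscript for quantities computed in $M^\star$.

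**Assumption 2.2.** The learner knows a finite class $\mathcal M$ that contains $M^\star$.

We write $\ell=\log(|\mathcal M|+1)$. Some prior knowledge is needed: without it, even one-step games require $2^{\Omega(N)}$ queries (Rubinstein, 2016).

A learner is **$\varepsilon$-accurate** if $\mathbb E[\mathcal E(\hat\pi)]\le\varepsilon$ for every $M^\star\in\mathcal M$. We study two questions.

- **(Q1)** *How many episodes suffice for every class $\mathcal M$?*
- **(Q2)** *How many episodes are necessary for some class $\mathcal M$?*

Our main bound depends on the state space only through the following quantity.

**Definition 2.3.** The class has **capacity at most $C>0$** if $I\big((s,a);s'\big)\le C$ for every $M\in\mathcal M$, every $h$ and every law of $(s,a)$, where $s'$ is drawn from $P_h^M(\cdot\mid s,a)$.

This is no restriction, since $C=\log S$ is always valid. If $s'$ depends on $(s,a)$ only through a latent variable with $d$ values, then $C=\log d$ is valid too. We set

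$$\Lambda=\sqrt{\frac{H\,C\log A}{\varepsilon N}}.$$

## 3 Equilibrium Learning Results

We begin with **(Q1)**. Algorithm 2 has three parameters: a block length $w$, a bonus weight $\lambda$ and a number of rounds $J$.

**Theorem 3.1.** *Suppose that Assumption 2.2 holds and that $\mathcal M$ has capacity at most $C$. Let $w\in[H]$, $T=\lceil H/w\rceil$ and $\lambda\in(0,1]$. Algorithm 2 uses $JT$ episodes and satisfies*

$$\mathbb E[\mathcal E(\hat\pi)]\le\frac{\lambda(T-1)C}{N}+2e^{2/\lambda}\,T\sqrt{\frac{A^w\ell}{J}}.$$

**Theorem 3.2.** *Under the same assumptions, for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-accurate learner with*

$$K\le\frac{900\,AH^3\ell}{\varepsilon^2}\,\min\big\{A^H,\ S^2,\ e^{6\Lambda}\big\}.$$

*If $N\ge2HC/\varepsilon$, then $K\le900\,AH^3\ell/\varepsilon^2$ suffices, and the output consists of Markov policies.*

**Remark 3.3.** The new term is $e^{6\Lambda}$. The term $A^H$ comes from uniform exploration, as in Kearns et al. (1999). The term $S^2$ comes from trying to visit every state. We prove all three.

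**Remark 3.4.** Take $w=\lambda=1$ and $J=\lceil4e^4N^2AH^2\ell\rceil$ in Theorem 3.1. Then the expected *sum* of the gaps is at most $HC+1$. In expectation, at most $(HC+1)/\varepsilon$ players can gain $\varepsilon$ by deviating, however large $N$ is.

Next we answer **(Q2)**.

**Theorem 3.5.** *Let $1/N\le\varepsilon<1/4$ and $C=\log S$. There is a class of deterministic common-payoff games with at most $S$ states and $|\mathcal M|\le S$ on which every $\varepsilon$-accurate learner has*

$$K+1\ge\frac{1}{10A\varepsilon N}\min\big\{A^{H/2},\ S,\ e^{\Lambda/7}\big\}.$$

**Theorem 3.6.** *Let $H\ge4$ and $L=\lfloor H/2\rfloor-1$. For every $N$, there are a class of $A^L+1$ models with at most $NA^L+2$ states and a profile $\pi^\circ$ with the following property. The exploitability of $\pi^\circ$ is $0$ in one model and at least $1/2$ in all the others. Deciding which case holds, with success probability $2/3$, takes at least $A^L/3$ episodes.*

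**Remark 3.7.** The average in Definition 2.1 cannot be replaced by a maximum. The construction for Theorem 3.5, with a single key holder, shows that making *every* gap small takes $\Omega(\min\{A^{H/2},S\}/A)$ episodes for every $N$.

**Results Interpretation and Analysis:**

*The exponent.* Take $C=\log S$. If $\Lambda\ge1$, then $\varepsilon N\le H\log A\log S$, so the prefactor in Theorem 3.5 is inverse polynomial. If $\Lambda<1$, then $e^{\Lambda}$ is bounded by a constant. Theorems 3.2 and 3.5 thus give the formula in the abstract. When $A^H$ and $S$ are both superpolynomial, polynomial learning begins at $N\approx H\log S/\varepsilon$, up to polylogarithmic factors.

*Players with their own states.* Suppose that each player has a publicly observed local state with $X$ values, coupled arbitrarily to the others. Then $S=X^N$ and $\Lambda=\sqrt{H\log A\log X/\varepsilon}$. The two elementary bounds are exponential in $H$ or in $N$. For fixed $A$, $X$ and $\varepsilon$, ours is $e^{O(\sqrt H)}\ell$.

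*Selection matters.* For $N$ of order $H^2\log A/\varepsilon$, up to a logarithm, the class of Theorem 3.6 lies in the polynomial regime of Theorem 3.2. An approximate equilibrium is then easy to find, while a given profile remains exponentially hard to test. Theorem 3.2 therefore cannot be obtained from a subroutine that learns best responses to arbitrary profiles.

## 4 Learning Method

### 4.1 Blocks and Plans

Cut the horizon into $T=\lceil H/w\rceil$ consecutive blocks of at most $w$ steps.

- The **checkpoint** $y_t$ is the state at the start of block $t$.
- A **segment** $\xi$ lists the joint action, reward vector and next state at each step of a block.
- A **plan** $\sigma$ is a deterministic map from partial segments, including the empty one, to $\mathcal A$.
- A **block policy** gives a distribution $\pi_{i,t}(y)$ over plans for each block $t$ and checkpoint $y$. The player privately draws a fresh plan and follows it until the block ends.

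A block policy is deterministic if its distributions are point masses. For $w=1$, block policies are Markov policies.

If the players draw plans independently from $p=(p_1,\dots,p_N)$, the segment starting at $y$ has law

$$L_t^M(\xi\mid y)\prod_{j=1}^N\kappa(p_j,\xi).\tag{1}$$

Here $L_t^M$ is the product of the kernels $P_h^M$ along $\xi$. The factor $\kappa(p_j,\xi)$ is the probability that player $j$'s plan prescribes her actions in $\xi$, and it does not depend on $M$. Uniformly random play, denoted $u$, has $\kappa(u,\xi)\ge A^{-w}$.

### 4.2 The Estimated Game and the Influence Bonus

Add to $\mathcal M$ the model $M^\circ$ whose kernels are uniform on $\mathcal R^N\times\mathcal S$. For each block, the learner keeps a distribution $q_t$ on this enlarged class, with $q_t(M^\circ)>0$.

In the **estimated game**, a hidden model is drawn from $q_t$ at the start of block $t$ and governs that block. These draws are independent and act as a common noise. The segment law is (1) with $L^M_t$ replaced by $\bar L_t=\sum_Mq_t(M)L_t^M$. Bars denote quantities in this game.

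Let $F_t(y,p)$ be the law of the next checkpoint in the estimated game. For $t<T$, the **influence bonus** of plan $\sigma$ for player $i$ is

$$b_{i,t}(y,\sigma;p)=\mathrm{KL}\big(F_t(y,(\sigma,p_{-i}))\,\big\|\,F_t(y,p)\big).$$

We set $b_{i,T}=0$.

**Algorithm 1: Equilibrium with Influence Bonus**

*Input:* weights $q_1,\dots,q_T$ and $\lambda\ge0$.

1. Set $U_{i,T+1}=0$ for all $i$.
2. For $t=T,\dots,1$ and each $y\in\mathcal S$:
   - With $R_i(\xi)$ the reward of player $i$ in the segment, define
   $$Q_i(\sigma;p)=\bar{\mathbb E}\big[R_i(\xi)+U_{i,t+1}(y_{t+1})\mid y_t=y,\ (\sigma,p_{-i})\big]+\lambda\, b_{i,t}(y,\sigma;p).$$
   - Choose $p$ such that each $p_i$ is supported on maximizers of $Q_i(\cdot\,;p)$.
   - Set $\pi_{i,t}(y)=p_i$ and $U_{i,t}(y)=\max_\sigma Q_i(\sigma;p)$.
3. Return $\pi$.

A deviation that moves the checkpoints a lot earns a large bonus, which covers any gain the estimate may have missed. A deviation that moves them little can be checked by exploring one block at a time. The bonus is cheap on average because each checkpoint carries at most $C$ nats about all the players together.

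### 4.3 Learning Algorithm

**Algorithm 2: Learning with Influence Bonus**

*Input:* $\mathcal M$, $w$, $\lambda$, $J$.

1. Start with each $q_t$ uniform on $\mathcal M\cup\{M^\circ\}$.
2. For $k=1,\dots,J$, compute $\pi^k$ with Algorithm 1. Then, for each $t\in[T]$:
   - Draw a player $i$ uniformly.
   - Run one episode with $\pi^k$, except that player $i$ acts uniformly at random in block $t$.
   - With $y$ and $\xi$ the checkpoint and segment of block $t$, update $q_t(M)\propto q_t(M)L_t^M(\xi\mid y)$.
3. Return $\hat\pi=\pi^k$ for a uniformly drawn $k\in[J]$.

Since $L_t^{M^\circ}>0$ everywhere, the weight $q_t(M^\circ)$ stays positive.

## 5 Conclusion

We determined the sample complexity of reaching small average exploitability in Markov games with an arbitrary realizable model class, up to polynomial factors and a constant in the exponent. Enough players can replace the structural conditions that a single agent needs. The results are statistical: the learner is centralized, the state is observed, and Algorithm 1 is not computationally efficient. The optimal polynomial factors and the partially observed case remain open.

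## Impact Statement

This work is theoretical. Its guarantee is an average over players, so a few influential players may keep a large incentive to deviate. Applications that depend on such players need further assumptions.

## A Auxiliary Inequalities and Proofs

### A.1 Auxiliary Inequalities

We use three standard facts about finite probability spaces.

- **(F1)** $\mathrm{TV}(P,Q)^2\le\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le\mathrm{KL}(P\|Q)$.
- **(F2)** $\mathbb E_Q[f]\le\mathrm{KL}(Q\|P)+\log\mathbb E_P[e^f]$ for every $f$ (Donsker–Varadhan).
- **(F3)** If $X_1,\dots,X_N$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_N;Y)$.

Until Lemma A.5, fix weights with $q_t(M^\circ)>0$ and let $\pi$ be the output of Algorithm 1. When player $i$ uses a block policy $\pi'$ and the others use $\pi$, we write $\mathbb E^{\pi'}$ and $\bar{\mathbb E}^{\pi'}$ for expectations in the true and estimated games. When nobody deviates, we write $\mathbb E^\pi$ and $\bar{\mathbb E}^\pi$. With $\sigma_{i,t}$ the plan that player $i$ draws in block $t$, her expected total bonus is

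$$B_i(\pi')=\bar{\mathbb E}^{\pi'}\Big[\sum_{t=1}^Tb_{i,t}\big(y_t,\sigma_{i,t};\pi_t(y_t)\big)\Big].$$

**Lemma A.1.** *Algorithm 1 is well defined. For each player $i$, some deterministic block policy is a best response to $\pi_{-i}$ in $M^\star$. Every deterministic block policy $\pi'$ satisfies*

$$\bar V_i(\pi',\pi_{-i})+\lambda B_i(\pi')\le\bar V_i(\pi)+\lambda B_i(\pi_i).\tag{2}$$

*Moreover, $B_i(\pi')$ is the relative entropy of the law of $(y_1,\dots,y_T)$ under $\bar{\mathbb E}^{\pi'}$ with respect to its law under $\bar{\mathbb E}^{\pi}$.*

*Proof.* Each entry of $F_t(y,p)$ is a polynomial in $p$ and is at least $q_t(M^\circ)/S>0$. Hence $Q_i(\sigma;p)$ is continuous in $p$. Map $p$ to the set of tuples whose $i$-th component is supported on maximizers of $Q_i(\cdot\,;p)$ for every $i$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives the required $p$.

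The other players draw fresh plans that depend only on the checkpoint. In both games, player $i$ therefore faces a finite Markov decision process whose states are the pairs $(t,y)$ and whose actions are plans. Such a process has a deterministic Markov policy that is optimal among all history-dependent ones. This gives the claim about best responses.

In the estimated game, add the reward $\lambda b_{i,t}(y,\sigma;\pi_t(y))$ to this process. Then $U_i$ solves its Bellman optimality equations, and $\pi_i$ uses only maximizers. This proves (2).

Finally, the checkpoints form a Markov chain under both laws. Since $\pi'$ is deterministic, $b_{i,t}$ is the relative entropy between the two transition kernels at $y_t$ for each $t<T$. The last claim is the chain rule. ∎

**Lemma A.2.** *We have $\sum_{i=1}^NB_i(\pi_i)\le(T-1)C$.*

*Proof.* Fix $t<T$ and $y_t=y$, and let $p=\pi_t(y)$. Draw the plans $\sigma=(\sigma_1,\dots,\sigma_N)$ from $p$ and the model $M$ from $q_t$, all independently. By the definition of the bonus,

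$$\mathbb E\,b_{i,t}(y,\sigma_i;p)=I(\sigma_i;y_{t+1}).$$

By (F3) and the independence of $M$ and $\sigma$,

$$\sum_iI(\sigma_i;y_{t+1})\le I(\sigma;y_{t+1})\le I(\sigma;y_{t+1},M)=I(\sigma;y_{t+1}\mid M).$$

Given $M$, the checkpoint $y_{t+1}$ depends on $\sigma$ only through the last state and joint action of the block. By data processing, the information is at most $C$ for $M\in\mathcal M$. It is zero for $M^\circ$. Average over $y_t$ under $\bar{\mathbb E}^\pi$ and sum over $t<T$. ∎

We now measure the model error. Let $e_{i,t}(y)$ be the largest total variation distance between the true and estimated segment laws from $y$. The maximum is over the plans of player $i$, with the others using $\pi$. By convexity, $e_{i,t}(y)$ also bounds this distance when her plan is random. Put

$$Z_i=\sum_{t=1}^Te_{i,t}(y_t),\qquad g_i=\min\{1,Z_i\}.$$

**Lemma A.3.** *Let player $i$ use any block policy $\pi'$, and let $\delta$ be the total variation distance between the true and estimated laws of the trajectory. Then*

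$$|V_i(\pi',\pi_{-i})-\bar V_i(\pi',\pi_{-i})|\le\delta\le\min\big\{\mathbb E^{\pi'}Z_i,\ \bar{\mathbb E}^{\pi'}Z_i,\ 2\,\bar{\mathbb E}^{\pi'}g_i\big\}.$$

*Proof.* The first inequality holds because total rewards lie in $[0,1]$.

Couple the two trajectories block by block, using a maximal coupling as long as they agree. Given agreement up to checkpoint $y_t$, they separate in block $t$ with probability at most $e_{i,t}(y_t)$. Summing over $t$ along either trajectory gives the first two bounds on $\delta$.

For the third, let $\tau$ be the first $t$ with $\sum_{t'\le t}e_{i,t'}(y_{t'})>1$ along the estimated trajectory, and let $\tau=T+1$ if there is none. The event $\{t<\tau\}$ is determined by $y_1,\dots,y_t$. Hence

$$\delta\le\bar{\mathbb E}^{\pi'}\Big[\sum_{t<\tau}e_{i,t}(y_t)\Big]+\bar{\mathbb E}^{\pi'}\big[\mathbf 1\{\tau\le T\}\big].$$

Both integrands are at most $g_i$. ∎

The next lemma is the main step. It bounds the gain of every deviation by an error measured at the checkpoints of $\pi$ itself.

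**Lemma A.4.** *For $\lambda\in(0,1]$ and every player $i$,*

$$\mathrm{Gap}_i(\pi)\le\lambda B_i(\pi_i)+2e^{2/\lambda}\,\mathbb E^\pi Z_i.$$

*Proof.* Write $\eta=\mathbb E^\pi Z_i$. Lemma A.3 with $\pi'=\pi_i$, together with $0\le g_i\le1$, gives

$$\bar V_i(\pi)\le V_i(\pi)+\eta,\qquad\bar{\mathbb E}^\pi g_i\le\mathbb E^\pi g_i+\eta\le2\eta.\tag{3}$$

Now let $\pi'$ be a deterministic block policy that is a best response in $M^\star$. The function $g_i$ depends only on the checkpoints. Apply (F2) to $2g_i/\lambda$ and use the last claim of Lemma A.1:

$$2\,\bar{\mathbb E}^{\pi'}g_i\le\lambda B_i(\pi')+\lambda\log\bar{\mathbb E}^\pi e^{2g_i/\lambda}.$$

By convexity, $e^{2g_i/\lambda}\le1+(e^{2/\lambda}-1)g_i$. Using $\log(1+x)\le x$, (3) and $\lambda\le1$, the last term above is at most $2(e^{2/\lambda}-1)\eta$. Lemma A.3, then (2), then (3) yield

$$\begin{aligned}V_i(\pi',\pi_{-i})&\le\bar V_i(\pi',\pi_{-i})+\lambda B_i(\pi')+2(e^{2/\lambda}-1)\eta\\&\le\bar V_i(\pi)+\lambda B_i(\pi_i)+2(e^{2/\lambda}-1)\eta\\&\le V_i(\pi)+\lambda B_i(\pi_i)+2e^{2/\lambda}\eta.\qquad∎\end{aligned}$$

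Let $d_{i,t}(y)$ be the relative entropy of the true segment law from $y$ with respect to the estimated one, when player $i$ acts uniformly and the others use $\pi$. A superscript $k$ marks the quantities of round $k$.

**Lemma A.5.** *We have $e_{i,t}(y)^2\le A^wd_{i,t}(y)$. In Algorithm 2, for every $t$,*

$$\mathbb E\Big[\sum_{k=1}^J\frac1N\sum_{i=1}^N\mathbb E^{\pi^k}d^k_{i,t}(y_t)\Big]\le\ell.$$

*Proof.* Every plan $\sigma$ satisfies $\kappa(\sigma,\xi)\le1\le A^w\kappa(u,\xi)$. By (1) and the two inequalities of (F1),

$$e_{i,t}(y)^2\le A^w\sum_\xi\kappa(u,\xi)\prod_{j\ne i}\kappa(\pi_{j,t}(y),\xi)\Big(\sqrt{L_t^{M^\star}(\xi\mid y)}-\sqrt{\bar L_t(\xi\mid y)}\Big)^2\le A^wd_{i,t}(y).$$

The second claim is the log-loss bound for a Bayes mixture (Cesa-Bianchi and Lugosi, 2006). Let $(y^k,\xi^k)$ be the data used to update $q_t$ in round $k$. The normalizing constants telescope:

$$\prod_k\bar L_t^k(\xi^k\mid y^k)=\sum_Mq_t^1(M)\prod_kL_t^M(\xi^k\mid y^k)\ge e^{-\ell}\prod_kL_t^{M^\star}(\xi^k\mid y^k).$$

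Therefore, almost surely,

$$\sum_k\log\frac{L_t^{M^\star}(\xi^k\mid y^k)}{\bar L_t^k(\xi^k\mid y^k)}\le\ell.\tag{4}$$

The factors $\kappa$ cancel in likelihood ratios. Given the past, the chosen player $i$ and $y^k$, the $k$-th term thus has mean $d_{i,t}^k(y^k)$. The player is uniform. The checkpoint $y^k$ is independent of her and has the law of $y_t$ under $\pi^k$. Take expectations in (4). ∎

### A.2 Proofs of the Theorems

**Proof of Theorem 3.1.** Average Lemma A.4 over the players and apply Lemma A.2:

$$\mathcal E(\pi^k)\le\frac{\lambda(T-1)C}{N}+2e^{2/\lambda}\sum_{t=1}^T\frac1N\sum_{i=1}^N\mathbb E^{\pi^k}e^k_{i,t}(y_t).$$

Average over $k$ and take expectations. By Jensen's inequality and Lemma A.5, each of the $T$ summands is then at most $\sqrt{A^w\ell/J}$. ∎

**Proof of Theorem 3.2.** Take $J=\lceil16e^{4/\lambda}T^2A^w\ell/\varepsilon^2\rceil$. The second term of Theorem 3.1 is then at most $\varepsilon/2$. Since $16e^4<874$ and $A\ell\ge1$,

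$$K=JT\le900\,e^{4/\lambda-4}A^wH^3\ell/\varepsilon^2.\tag{5}$$

It remains to make the first term at most $\varepsilon/2$.

*The case $N\ge2HC/\varepsilon$.* Take $w=\lambda=1$. The output is Markov.

*The bound $A^H$.* Take $w=H$ and $\lambda=1$. Then $T=1$ and the first term vanishes.

*The bound $e^{6\Lambda}$.* Take $w=\min\{H,\lceil3\Lambda/\log A\rceil\}$ and $\lambda=\min\{1,3/(2\Lambda)\}$. If $w=H$, the first term vanishes. Otherwise $T-1\le H/w\le H\log A/(3\Lambda)$, so

$$\frac{\lambda(T-1)C}{N}\le\frac{\lambda\,\varepsilon\Lambda}{3}\le\frac\varepsilon2.$$

In both cases $A^w\le Ae^{3\Lambda}$ and $4/\lambda-4\le8\Lambda/3$. Substitute these into (5).

*The bound $S^2$.* We modify the algorithm. Take $w=1$ and $\lambda=0$, with one episode per round. Draw $(i,h,s)$ uniformly from $[N]\times[H]\times\mathcal S$. Before step $h$, player $i$ follows a Markov policy that maximizes the estimated probability of $\{y_h=s\}$ against $\pi_{-i}$. From step $h$ on, she acts uniformly. Update all $H$ weight vectors, and return the profile of a uniformly drawn round.

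Let $D_{i,h,s}$ be the relative entropy of the true law of this episode with respect to its estimated law. Summing (4) over the $H$ steps shows that the expected average of $D_{i,h,s}$, over triples and rounds, is at most $H\ell/K$.

Let $m$ and $\bar m$ be the true and estimated probabilities of $\{y_h=s\}$ in this episode. The chain rule gives $m\,d_{i,h}(s)\le D_{i,h,s}$, and (F1) gives $\bar m\le m+\sqrt{D_{i,h,s}}$. By Lemma A.5 and $e_{i,h}\le1$,

$$\bar m\,e_{i,h}(s)\le2\sqrt{AD_{i,h,s}}.$$

No policy of player $i$ reaches $s$ at step $h$ with estimated probability above $\bar m$. Hence $\bar{\mathbb E}^{\pi'}Z_i\le2\sum_{h,s}\sqrt{AD_{i,h,s}}$ for every Markov policy $\pi'$. Apply Lemma A.3 to a best response and to $\pi_i$, and use (2) with $\lambda=0$:

$$\mathrm{Gap}_i(\pi)\le4\sum_{h,s}\sqrt{AD_{i,h,s}}.$$

By Jensen's inequality, $\mathbb E[\mathcal E(\hat\pi)]\le4HS\sqrt{AH\ell/K}$. So $K=\lceil16AH^3S^2\ell/\varepsilon^2\rceil$ suffices. ∎

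**Proof of Theorem 3.5.** Let

$$L=\Big\lfloor\min\Big\{\frac H2,\ \frac{\log S}{\log A},\ \frac{\Lambda}{7\log A}\Big\}\Big\rfloor,\qquad n=\lfloor4\varepsilon N\rfloor+1.$$

Then $4\varepsilon N<n\le\min\{N,5\varepsilon N\}$, and the minimum in the statement is at most $A^{L+1}$. It suffices to prove $K+1\ge A^L/(2n)$. This is trivial if $L=0$, so assume $L\ge1$.

*Construction.* Put $W=\lfloor H/(2L)\rfloor$ and $G=\lfloor\log S/(L\log A)\rfloor$. Both are at least $1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

$$WG\ge\frac{H\log S}{8L^2\log A}=\frac{\Lambda^2\,\varepsilon N}{8(L\log A)^2}\ge\frac{49}{8}\,\varepsilon N\ge n.$$

Split the first $WL$ steps into $W$ windows of length $L$. Call players $1,\dots,n$ **key holders**, and assign each to one window, with at most $G$ per window.

For a word $\theta\in\mathcal A^L$, define $M_\theta$ as follows. During a window, the state records the actions taken so far in that window by its key holders. At the last step of the window, the game moves to an absorbing state *won* if one of them has entered $\theta$. Otherwise the record is cleared. At each step $h>\lfloor H/2\rfloor$, every player earns $1/H$ if the state is *won*. All other rewards are zero.

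Kernels may depend on $h$, so state labels can be reused across steps. Thus $A^{G(L-1)}+1\le A^{GL}\le S$ states suffice. The class has $A^L\le S$ models.

*Exploitability.* Winning pays each player $\lceil H/2\rceil/H\ge1/2$, and any key holder can ensure a win alone. Every profile therefore satisfies

$$\mathcal E^{M_\theta}(\pi)\ge\frac{n}{2N}\big(1-\mathbb P^{M_\theta,\pi}(\text{win})\big).$$

*Indistinguishability.* Draw $\theta$ uniformly. Run the learner for $K$ episodes, then play its output for one more. With the same random choices, also run it in the model $M_\varnothing$ in which no word wins. The second run enters at most $(K+1)n$ words, and these are independent of $\theta$. If $\theta$ is not among them, the two runs coincide and nobody wins. An $\varepsilon$-accurate learner must then satisfy

$$\varepsilon\ge\frac{n}{2N}\big(1-(K+1)\,nA^{-L}\big).$$

Since $n/(2N)>2\varepsilon$, this forces $(K+1)\,nA^{-L}>1/2$. ∎

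**Proof of Theorem 3.6.** Fix a default action. At step $1$, the player of lowest index who plays another action becomes the only key holder. If there is none, the game moves to an absorbing state with no reward. In steps $2,\dots,L+1$, the state records the key holder's identity and actions. The game moves to *won* if she enters $\theta$, and to the absorbing state with no reward otherwise. Rewards are as in the previous proof. The class consists of the models $M_\theta$, $\theta\in\mathcal A^L$, and the model $M_\varnothing$ in which no word wins. It needs at most $NA^L+2$ states.

Let $\pi^\circ$ always play the default action. In $M_\varnothing$, all values are zero, so its exploitability is $0$. In $M_\theta$, it earns zero, while any player can take the key and enter $\theta$. Its exploitability is then at least $1/2$.

At most one word is entered per episode. For uniform $\theta$, the coupling of the previous proof shows that the laws of the data under $M_\theta$ and $M_\varnothing$ are within total variation $KA^{-L}$. A test that succeeds with probability $2/3$ in both cases needs this distance to be at least $1/3$. ∎
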